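\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Lily-Q Is Consistent for Every Prior, and Four Taxa Is the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
The Lily methods of Richards and Kubatko estimate a species tree from site pattern probabilities that have been averaged over a prior on speciation times. Their authors proved consistency for three taxa, with unlinked sites under the Jukes--Cantor model, and left the four-taxon method Lily-Q open. We prove that Lily-Q is consistent for every prior. Its error probability decays exponentially in the number of loci, and one bound holds for all priors simultaneously, including priors chosen from the data. The theorem allows linked sites, rate variation among sites, a population size that changes over time, and any mixture of F81 and Kimura three-parameter models. At sufficiently low mutation rates, consistency extends to all stationary substitution models. We also prove two limits. Consistency for every prior fails under the HKY85 model, and it fails for the same construction on five or more taxa, even under Jukes--Cantor.

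\section{Introduction}
A species tree records the order and times at which a group of species diverged. Because of incomplete lineage sorting, a locus need not follow this tree, and the multispecies coalescent describes the random gene tree that it does follow. A basic question about any estimator under this model is whether it recovers the species tree as loci accumulate.

\begin{definition}
A method that assigns posterior probabilities to topologies is \textit{consistent} if the posterior probability of the true topology tends to one in probability as the number of loci grows.
\end{definition}

Several kinds of guarantee are known for methods that work directly with site patterns. The first concerns correctly specified likelihoods. Steel \cite{steel} proved consistency of Bayesian inference under general conditions, and Wascher and Kubatko \cite{wascher} treated maximum likelihood, as well as SVDQuartets, on four taxa. The second concerns distances computed from concatenated loci \cite{allman,dnr}. The third concerns fixed weights on quartet site patterns. Four-taxon parsimony is consistent under the coalescent with infinite-sites mutation \cite{mendes,molloy}, and CASTER \cite{caster} uses weights designed to compensate for repeated substitutions.

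The methods Lily-T and Lily-Q of Richards and Kubatko \cite{rk} are covered by none of these results. They average the site pattern probabilities of Chifman and Kubatko \cite{ck} over a prior \textit{before} multiplying across sites. Each topology is thereby represented by a single distribution, which in general is not the one that generated the data. The main theorem of \cite{rk} shows that for three taxa the maximum a posteriori tree is nevertheless correct in the limit, for every prior. It assumes unlinked sites, the Jukes--Cantor model (JC69) and a molecular clock. For Lily-Q, which was the more accurate method in their simulations, they report numerical evidence and state that consistency is unproven. Their later paper \cite{rk2} extends the site pattern probabilities to a relaxed clock. To our knowledge the consistency of Lily-Q has remained open.

With three taxa, a likelihood ratio depends on the difference of two counts, and its direction does not involve the prior. With four taxa there are two tree shapes and thirteen relevant counts, whose weights all depend on the prior. We find a system of linear inequalities that is satisfied both by the true pattern probabilities and by the averaged ones. A rearrangement argument then shows that every wrong tree is beaten by a tree of the same shape with the correct unrooted topology. The two shapes never need to be compared.

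Section~\ref{method} states the consistency theorem, and Section~\ref{results} shows how far it extends. All proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Data structure and assumptions}
The species tree $(S,\btau)$ is rooted, binary and ultrametric, with node times $\btau$ and positive branch lengths. One lineage is sampled from each species, and $i_x$ denotes the nucleotide of taxon $x$ at a site. The \textit{class} of a site is the partition of the taxa according to their nucleotides. We use the following assumptions.
\begin{itemize}
\item[(A1)] The alignment consists of independent loci of lengths $J_1,J_2,\ldots$, with $J$ sites in total. All sites have the same marginal distribution. Dependence within a locus is arbitrary.
\item[(A2)] The distribution of a site is an arbitrary mixture over pairs $(\zeta,Q)$. Given the pair, the gene tree follows the multispecies coalescent on $(S,\btau)$, with any two lineages in the same population coalescing at rate $\zeta(t)$ at time $t$. The function $\zeta$ is positive and locally bounded, and has infinite integral. The nucleotide evolves on the gene tree as a stationary Markov chain with rate matrix $Q$. This matrix is zero or irreducible, and is not almost surely zero.
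\item[(A3)] Each nonzero $Q$ belongs to the F81 model or to the Kimura three-parameter model (K3ST).
\end{itemize}
These assumptions include JC69 and K80, as well as gamma-distributed rates and invariable sites. We call
\[
M=J^2\Big/\sum_l J_l^2
\]
the \textit{effective number of loci}, and take limits as $M\to\infty$. For loci of equal length $M$ is the number of loci, and for unlinked sites $M=J$.

\subsection{The Lily posterior}
The method uses a working model that need not be true: JC69, with a constant population parameter $\hat\theta>0$. Let $\delta_k(S',\btau')$ be the probability of class $k$ under this model. Given a prior $\Pi$ on rooted topologies and node times, the method computes
\begin{equation}\label{lily}
q_{S'}(k)=\int\delta_k(S',\btau')\,\Pi(d\btau'\mid S'),\qquad
P(S'\mid\text{data})\propto\Pi(S')\prod_k q_{S'}(k)^{J\hat p_k},
\end{equation}
where $\hat p_k$ is the observed frequency of class $k$. Lily-T applies \eqref{lily} to three taxa. Lily-Q applies it to four taxa, and gives each unrooted quartet the total posterior probability of its five rootings.

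\begin{definition}
A \textit{prior} is a probability distribution on binary ultrametric trees with positive branch lengths that gives every topology positive probability and is invariant under permutations of the taxa.
\end{definition}
The priors of \cite{rk} have these properties. We require no density, and no relation between the node time distributions of different shapes.

\subsection{Consistency for 3- and 4-taxon trees}
Name the four taxa so that $S$ is either the asymmetric tree $(((a,b),c),d)$ or the symmetric tree $((a,b),(c,d))$. In the symmetric case, let the cherry $(a,b)$ be no older than $(c,d)$. Put
\[
\Delta=P(i_a=i_b)-P(i_a=i_c).
\]
For a prior $\Pi$, let $\gamma(\Pi)$ be the smaller value of $\log\bigl(q_{S'}(ab|cd)/q_{S'}(ac|bd)\bigr)$ over these two rooted trees $S'$.

\begin{theorem}\label{main}
For each $\hat\theta>0$ there is a constant $c(\hat\theta)>0$ with the following property. For four taxa satisfying (A1)--(A3), we have $\Delta>0$, and $\gamma(\Pi)>0$ for every prior. With probability at least
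\[
1-26\exp\bigl(-c(\hat\theta)M\Delta^2\bigr),
\]
both of the following hold simultaneously for all priors $\Pi$:
\begin{itemize}
\item[(i)] every maximum a posteriori rooted tree has the true unrooted topology $ab|cd$;
\item[(ii)] the posterior probability of $ab|cd$ is at least $1-10\exp\bigl(-J\gamma(\Pi)\Delta/16\bigr)$.
\end{itemize}
In particular, Lily-Q is consistent for every prior.
\end{theorem}

The case of unlinked sites under JC69 answers the question in \cite{rk}. Because the event in the theorem does not depend on the prior, it also covers the empirical Bayes rule used there. That rule sets a hyperparameter as a continuous function of the pairwise mismatch proportions. These converge in probability to limits in $(0,3/4)$, so $\gamma(\Pi)$ converges in probability to a positive limit.

For three taxa the argument of \cite{rk} extends with little change, using the monotonicity of match probabilities as in \cite{steel}. We record the extension for completeness.

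\begin{proposition}\label{triplet}
Let $S=((a,b),c)$ satisfy (A1) and (A2), with every $Q$ reversible. With probability at least $1-2\exp(-M\Delta^2/8)$, simultaneously for all priors, $S$ is the unique maximum a posteriori tree and has posterior probability at least $1-2\exp(-J\gamma\Delta/2)$. Here $\gamma=\log\bigl(q_S(ab|c)/q_S(ac|b)\bigr)>0$.
\end{proposition}

Thus the same quantity $\Delta$ controls the error bounds for triplets and for quartets.

\subsection{Estimating the $n$-taxon species tree}
For a tree on $n$ taxa, let $\Delta_{\min}$ be the least value of $P(i_a=i_b)-P(i_a=i_c)$ over its rooted triplets $((a,b),c)$.

\begin{corollary}\label{ntaxa}
Assume (A1)--(A3) and $M\ge\log\bigl(26\binom n4/\epsilon\bigr)\big/\bigl(c(\hat\theta)\Delta_{\min}^2\bigr)$. With probability at least $1-\epsilon$, conclusions (i) and (ii) hold for all quartets and all priors. On this event, if $J\gamma(\Pi)\Delta_{\min}>16\log20$ for each prior used, then the true unrooted tree is the unique tree maximizing the total Lily-Q weight of its quartets.
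\end{corollary}

Consider the model of \cite{rk} with population parameter $\theta$, and let $f$ be the shortest internal branch length in coalescent units. Two taxa that diverged at time $\tau$ agree with probability $\frac14+\frac34e^{-8\theta\tau/3}/(1+8\theta/3)$, so
\[
\Delta_{\min}\ge\frac{2\theta f\,e^{-8\theta\tau_{\rm root}/3}}{1+8\theta/3}.
\]
For fixed $\theta$ and $\hat\theta$ and bounded root age, $O(f^{-2}\log(n/\epsilon))$ loci therefore recover every quartet, whatever their common length. This is the order obtained for a distance method in \cite{dnr}.

\section{Results on robustness and its limits}\label{results}

\subsection{Other substitution models}
The simulations in \cite{rk} use a general time-reversible model with gamma-distributed rates and invariable sites. The next result covers that model when divergence is low. It also removes reversibility and the common population size.

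\begin{theorem}\label{low}
Let four taxa satisfy (A1), with gene trees following the multispecies coalescent with an arbitrary constant population size on each branch. Let each site evolve as a stationary chain with rate matrix $\lambda Q$. Here $Q$ is random, independent of the gene tree, zero or irreducible, and satisfies $0<E\max_jQ_{jj}^2<\infty$. For each $\hat\theta$ there is $\lambda_0>0$ such that Lily-Q is consistent for every prior whenever $0<\lambda<\lambda_0$.
\end{theorem}

Without a restriction on divergence, (A3) cannot be weakened to allow HKY85, the usual common generalization of F81 and K80.

\begin{theorem}\label{hky}
There are a four-taxon species tree with constant population size, an HKY85 rate matrix, a value of $\hat\theta$ and a prior such that, for unlinked sites, the Lily-Q posterior probability of the true quartet tends to zero almost surely.
\end{theorem}

\subsection{Five or more taxa}
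Richards and Kubatko discuss applying \eqref{lily} directly to $n\ge5$ taxa, and identify computation as the obstacle. There is also a statistical obstacle.

Call a prior \textit{shape-neutral} if its node times are almost surely distinct and their sorted vector has the same distribution for every topology. One example draws an exponential root age and then draws the other times uniformly, subject to the ordering imposed by the topology. For $n=3$ and $n=4$ this is the prior of \cite{rk}. A \textit{caterpillar} is a fully asymmetric rooted tree.

\begin{theorem}\label{five}
Fix $n\ge4$, $\hat\theta>0$ and a shape-neutral prior. Apply \eqref{lily} to unlinked JC69 sites from a tree $(S,\btau)$, given in coalescent units, with true population parameter $\theta$.
\begin{itemize}
\item[(i)] For every $(S,\btau)$ and all sufficiently small $\theta$, the posterior probability of the set of caterpillars tends to one almost surely.
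\item[(ii)] If $n\ge5$, there is a tree $(S,\btau)$ such that, for all sufficiently small $\theta$, the posterior probability of its unrooted topology tends to zero almost surely.
\end{itemize}
\end{theorem}

For $n=4$, part (i) proves that the root cannot be estimated consistently, in agreement with the observations in \cite{rk}. A boundary between four and five taxa is classical for parsimony under a clock \cite{hendy}. Preferences among tree shapes also underlie the inconsistency results for concatenation in \cite{rickert,rochsteel}.

\section{Conclusions and further work}
Under JC69 and a molecular clock, the range of the Lily construction is now determined. It is consistent for all priors and all parameter values for rooted triplets and unrooted quartets. This is false for rooted quartets, and for unrooted trees on any larger number of taxa.

Several questions remain. Our constant $c(\hat\theta)$ is very conservative. For a given prior it can be improved by evaluating the ratios in \eqref{ratios} below. The prior in Theorem~\ref{hky} is constructed for the purpose, and we do not know whether the particular prior of \cite{rk} can fail under a reversible model. For symmetric quartets with different population sizes above the two cherries, we have proved consistency only at low mutation rates. Theorem~\ref{five} holds the prior fixed and does not address empirical Bayes rules. Finally, Corollary~\ref{ntaxa} concerns exact maximization of quartet weight, and we have not analyzed the max-cut heuristic used in the software.

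\section{Appendix}

\subsection{Inequalities for 4-taxon site patterns}
The constant class and the class with four different nucleotides are unchanged by relabeling. For $\{x,y,z,o\}=\{a,b,c,d\}$, the other thirteen classes have probabilities
\[
s_x=P(x|yzo),\qquad u_{xy}=u_{zo}=P(xy|zo),\qquad w_{xy}=P(xy|z|o).
\]
We use the same names for the coordinates of any vector indexed by these classes. For a vector invariant under exchanging $a$ and $b$, define six \textit{gaps}:
\begin{align*}
A&=s_c-s_a,& B&=u_{ab}-u_{ac},& C&=w_{ab}-w_{ac},\\
K&=s_d-s_c,& N&=w_{ac}-w_{ad},& D&=w_{cd}-w_{ad}.
\end{align*}
Write $e_{xy}=P(i_x=i_y)$ and $e_{xyz}=P(i_x=i_y=i_z)$. Summing over classes gives
\begin{equation}\label{pairs}
e_{ab}-e_{ac}=A+B+C,\qquad e_{cd}-e_{ad}=B+D-A,\qquad e_{ac}-e_{ad}=K+N.
\end{equation}

\begin{definition}
Let $\cK$ be the closed convex cone of vectors that are invariant under exchanging $a$ and $b$ and satisfy
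\[
0\le N\le K,\qquad 0\le D\le C,\qquad C-D\le2A,\qquad C+D\le2B,\qquad A\le B+D.
\]
\end{definition}

\begin{lemma}\label{closure}
Let $v\in\cK$.
\begin{itemize}
\item[(i)] All gaps of $v$ are nonnegative, $\max(A,C,D)\le2B$, and $A+B+C\le4B$.
\item[(ii)] The average of $v$ over permutations of $a,b,c$ lies in $\cK$.
\item[(iii)] If $K=N=0$, the average of $v$ and its image under $(a\,c)(b\,d)$ lies in $\cK$ and has the same gap $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Nonnegativity is immediate. The inequalities $2D\le C+D\le2B$ and $A\le B+D$ give the rest of (i). In (ii) the new gaps are $A'=B'=C'=D'=0$, $K'=K+\frac23A$ and $N'=N+\frac13(C-D)$, so $0\le N'\le K'$. In (iii) they are $A'=K'=N'=0$, $B'=B$ and $C'=D'=\frac12(C+D)$.
\end{proof}

Let $T_{xy}$ be the coalescence time of the lineages from $x$ and $y$.

\begin{lemma}\label{block}
Consider a random ultrametric gene tree whose first coalescence joins $a$ and $b$ at a fixed time $t$. Suppose that $T_{ac}$ and $T_{cd}$ are each stochastically no larger than $T_{ad}$. Under F81 or K3ST, the vector of class probabilities lies in $\cK$.
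\end{lemma}
\begin{proof}
Symmetry in $a$ and $b$ is clear. For an irreducible reversible $Q$ with stationary distribution $\pi$,
\begin{equation}\label{match}
e_{xy}=E\sum_j\pi_j\bigl(e^{2T_{xy}Q}\bigr)_{jj},
\end{equation}
and the sum is strictly decreasing in $T_{xy}$ by the spectral theorem. Hence $e_{cd}\ge e_{ad}$, which by \eqref{pairs} is $A\le B+D$.

For the remaining inequalities, consider the three points of the gene tree at time $t$. We name them $a,c,d$, the first being the common ancestor of leaves $a$ and $b$. Each leaf is joined to its point by a segment of length $t$.

\medskip\noindent\textit{The F81 model.}
We use the standard random cluster description of this model (see \cite{casanellas}). Resampling events fall on the tree at some rate $\mu$ and cut it into components, and each component receives an independent nucleotide with distribution $\pi$.

Let $\rho_{ac},\rho_{ad},\rho_{cd}$ be the probabilities that exactly the named pair of the three points is connected. Let $\rho_0$ and $\rho_1$ be the probabilities that no pair, and all three points, are connected. Points $x$ and $y$ are connected with probability $\rho_{xy}+\rho_1=Ee^{-2\mu(T_{xy}-t)}$, so $\rho_{ac}\ge\rho_{ad}$ and $\rho_{cd}\ge\rho_{ad}$.

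Each of the four segments is uncut independently with probability $\sigma=e^{-\mu t}$. Use stars for the distribution of the partition of the \textit{leaves} into components. Listing the possibilities gives
\begin{gather*}
s_a^*=\sigma^3(1-\sigma)\rho_1,\qquad s_c^*=s_a^*+\sigma^3\rho_{ad},\qquad s_d^*=s_a^*+\sigma^3\rho_{ac},\\
u_{ab}^*=\sigma^4\rho_{cd},\qquad u_{ac}^*=0,
\end{gather*}
and, with $w_0=\sigma^2(1-\sigma)^2\rho_1$,
\begin{gather*}
w_{ac}^*=w_0+\sigma^2(1-\sigma)\rho_{ac},\qquad
w_{ad}^*=w_0+\sigma^2(1-\sigma)\rho_{ad},\qquad
w_{cd}^*=w_0+\sigma^2(1-\sigma^2)\rho_{cd},\\
w_{ab}^*=w_0+\sigma^2\bigl[(1-\sigma)(\rho_{ac}+\rho_{ad})+(1-\sigma^2)\rho_{cd}+\rho_0\bigr].
\end{gather*}
Thus $A^*,B^*,K^*,N^*\ge0$, and
\begin{equation}\label{Dstar}
D^*=\sigma^2(1-\sigma)\bigl[(1+\sigma)\rho_{cd}-\rho_{ad}\bigr]\ge0,\qquad
C^*-D^*=\sigma^2\bigl[2(1-\sigma)\rho_{ad}+\rho_0\bigr]\ge0.
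\end{equation}

Now assign the nucleotides. With sums over ordered tuples of distinct indices, put $\phi_1=\sum\pi_i\pi_j$, $\phi_2=\sum\pi_i^2\pi_j$ and $\phi_3=\sum\pi_i\pi_j\pi_k$. Since there are four states, $\pi_i\pi_j\le(\pi_i^2+\pi_j^2)/2$ implies $\phi_3\le2\phi_2$. A class arises only from partitions that refine it, and the partition into four singletons contributes nothing to any gap. Therefore
\begin{gather*}
A=\phi_1A^*+\phi_2(C^*-D^*),\qquad B=\phi_1B^*+\phi_2(C^*+D^*),\\
K=\phi_1K^*+2\phi_2N^*,\qquad (C,D,N)=\phi_3\,(C^*,D^*,N^*).
\end{gather*}
These identities and $\phi_3\le2\phi_2$ give the required inequalities.

\medskip\noindent\textit{The K3ST model.}
We use Fourier analysis on $\mathbb Z_2^2$, as in \cite{evans}. The nontrivial characters $\chi_1,\chi_2,\chi_3$ are eigenfunctions of $Q$ with eigenvalues $-r_1,-r_2,-r_3$. Throughout, $\{i,j,k\}=\{1,2,3\}$. Each $r_i$ is twice the sum of two of the three substitution rates, so $r_i\le r_j+r_k$. With $\sigma_i=e^{-r_it}$ and $\bar\sigma=\sigma_1\sigma_2\sigma_3$, this says that $\bar\sigma\le\sigma_i^2$.

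Let $U$ and $V$ be the states at points $c$ and $d$ minus the state at point $a$. Define
\begin{gather*}
X_i^{ac}=E\chi_i(U),\quad X_i^{ad}=E\chi_i(V),\quad X_i^{cd}=E\chi_i(U+V),\quad Y_{jk}=E\chi_j(U)\chi_k(V),\\
\omega_i=1-X_i^{ac},\qquad \psi_i=X_i^{cd}-X_i^{ad},\qquad \xi_i=X_i^{ac}-X_i^{ad},\\
H_i=X_j^{cd}+X_k^{cd}-Y_{jk}-Y_{kj},\qquad
G=\sum_j\bigl(X_i^{ad}+X_k^{ad}-Y_{ji}-Y_{jk}\bigr)=\sum_i(H_i-2\psi_i).
\end{gather*}
We claim that
\begin{equation}\label{signs}
\xi_i\ge0,\qquad \omega_i\ge\psi_i\ge0,\qquad H_i\ge0,\qquad 0\le G\le\sum_i(\omega_i-\psi_i).
\end{equation}
The stochastic ordering gives $\xi_i,\psi_i\ge0$. Also $\omega_i-\psi_i=E[(1-\chi_i(U))(1-\chi_i(U+V))]\ge0$.

Next condition on the gene tree. The three points span a tripod with legs $l_a,l_c,l_d$. Then $X_j^{cd}=e^{-r_j(l_c+l_d)}$ and $Y_{jk}=e^{-r_il_a-r_jl_c-r_kl_d}$. Bounding $e^{-r_il_a}$ by one gives
\[
H_i\ge(e^{-r_jl_c}-e^{-r_kl_c})(e^{-r_jl_d}-e^{-r_kl_d})\ge0.
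\]
The same argument with $a$ and $c$ exchanged shows that each summand in the first expression for $G$ is nonnegative. Both inequalities survive averaging over gene trees. Finally,
\[
\sum_i(\omega_i-\psi_i)-G=3-\sum_i\bigl(X_i^{ac}+X_i^{ad}+X_i^{cd}\bigr)+\sum_{j\ne k}Y_{jk}
=8P(0,U,V\text{ are distinct})\ge0.
\]
This proves \eqref{signs}.

Write $\sigma_\chi=\sigma_i$ for $\chi=\chi_i$, and $\sigma_\chi=1$ for the trivial character. Orthogonality of characters gives
\[
16e_{acd}=\sum_{\chi,\chi'}\sigma_\chi\sigma_{\chi'}\sigma_{\chi\chi'}E\chi(U)\chi'(V),\qquad
16B=\sum_{\chi,\chi'}\sigma_\chi^2\sigma_{\chi'}^2E\bigl[\chi'(U+V)-\chi(U)\chi'(V)\bigr].
\]
Replacing $U$ by zero in the first formula gives $16e_{abd}$, and replacing $V$ by zero gives $16e_{abc}$. We have $A=e_{abd}-e_{acd}$ and $K=e_{abc}-e_{abd}$. The three differences in \eqref{pairs} are $\frac14\sum\sigma_i^2\omega_i$, $\frac14\sum\sigma_i^2\psi_i$ and $\frac14\sum\sigma_i^2\xi_i$. Expanding, we obtain
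\begin{align*}
8K&=\sum_i(\sigma_i^2+\bar\sigma)\xi_i,&
8N&=\sum_i(\sigma_i^2-\bar\sigma)\xi_i,\\
16A&=\sum_i\sigma_i^2(\omega_i-\psi_i)+\bar\sigma G,&
8(C-D)&=\sum_i\sigma_i^2(\omega_i-\psi_i)-\bar\sigma G,\\
16B&=\sum_i\Bigl[\sigma_i^2(\omega_i+\psi_i)+\frac{\bar\sigma^2}{\sigma_i^2}H_i\Bigr],&
8(C+D)&=\sum_i\Bigl[\sigma_i^2(\omega_i+\psi_i)-\frac{\bar\sigma^2}{\sigma_i^2}H_i\Bigr].
\end{align*}
Subtraction gives $16D=\sum_i(\sigma_i^2-\bar\sigma)(2\psi_i+\bar\sigma H_i/\sigma_i^2)$. All the required inequalities now follow from \eqref{signs} and $\bar\sigma\le\sigma_i^2$.
\end{proof}

\begin{lemma}\label{cone}
Under (A2) and (A3), the true vector $p$ of class probabilities lies in $\cK$, and $B(p)\ge\Delta/4>0$. For every prior, and for $S'=(((a,b),c),d)$ or $S'=((a,b),(c,d))$, we have $q_{S'}\in\cK$ and $B(q_{S'})>0$.
\end{lemma}
\begin{proof}
By convexity we may fix $(\zeta,Q)$, and $Q=0$ contributes the zero vector. Let $p^t$ be the vector of class probabilities given that the first coalescence joins $a$ and $b$ at time $t$. Each remaining pair of lineages coalesces with hazard $\zeta$, starting at the later of $t$ and the divergence time of the two species. Since $a$ and $d$ diverge at the root, Lemma~\ref{block} applies, and $p^t\in\cK$.

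Now condition only on the time $t$ of the first coalescence. The coalescing pair is uniform among the pairs that share a population. There are four cases.
\begin{enumerate}
\item If only $a$ and $b$ share a population, the conditional vector is $p^t$.
\item If $a,b,c$ share a population without $d$, it is the average of $p^t$ over permutations of $a,b,c$.
\item If the populations are $\{a,b\}$ and $\{c,d\}$, it is the average of $p^t$ and its image under $(a\,c)(b\,d)$. Here $p^t$ is symmetric in $c$ and $d$, so it has $K=N=0$.
\item If all four share a population, the vector is fully symmetric and all its gaps vanish.
\end{enumerate}
By Lemma~\ref{closure} each of these vectors lies in $\cK$, and hence so does $p$. The time $T_{ab}$ is strictly stochastically smaller than $T_{ac}$, so \eqref{match} gives $\Delta>0$. By \eqref{pairs} and Lemma~\ref{closure}(i), $\Delta\le4B(p)$.

The working model satisfies (A2) and (A3). For the asymmetric tree, the claim about $q_{S'}$ follows by integrating over the prior. For the symmetric tree, the prior is invariant under exchanging the cherries. Thus $q_{S'}$ is a mixture of the averages in Lemma~\ref{closure}(iii), each of which has $B>0$.
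\end{proof}

\subsection{Comparison of labelings}
We first bound the working probabilities from below. Under the working model, resampling events occur at rate $\mu=4\hat\theta/3$ per lineage per coalescent unit. Trace the lineages backward, discarding each at its first resampling event. With $k\le4$ lineages left, the next event is a discard with probability at least $k\mu/(k\mu+\binom k2)\ge2\mu/(2\mu+3)$. If the first three events are discards, the four nucleotides are independent and uniform. So, for every prior, each of the thirteen coordinates of $q_{S'}$ is at least
\[
m=\frac3{64}\Bigl(\frac{2\mu}{2\mu+3}\Bigr)^3.
\]
Put $\Lambda=2/m$.

Fix a prior and one of the two trees $S'$ in Lemma~\ref{cone}, and write $q=q_{S'}$. Let $\tilde A,\tilde B,\tilde C,\tilde D,\tilde K,\tilde N$ be the gaps of the vector $\log q$. They are nonnegative, and $\tilde B>0$. For $m\le\beta\le\alpha\le1$ we have $\alpha-\beta\le\log(\alpha/\beta)\le(\alpha-\beta)/m$. Together with Lemma~\ref{closure}(i) and $N(q)\le K(q)$, this gives
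\begin{equation}\label{ratios}
\max(\tilde A,\tilde C,\tilde D)\le\Lambda\tilde B,\qquad \tilde N\le\Lambda\tilde K.
\end{equation}
From here on we use only \eqref{ratios} and $\Lambda\ge1$. Moreover $w_{ab}-w_{cd}=C-D+N\ge0$ on $\cK$, so
\begin{equation}\label{DCN}
\tilde D\le\tilde C+\tilde N.
\end{equation}

Let $[xy,z,o]$ be the tree obtained from $S'$ by placing $x,y,z,o$ at the positions of $a,b,c,d$. Its unrooted topology is $xy|zo$. For a vector $v=(s,u,w)$, define
\begin{equation}\label{score}
\ell_v[xy,z,o]=\tilde A(s_z+s_o)+\tilde Ks_o+\tilde Bu_{xy}+\tilde Cw_{xy}+\tilde Dw_{zo}+\tilde N(w_{xy}+w_{xz}+w_{yz}).
\end{equation}
The log-likelihood per site of this tree is $\ell_{\hat p}[xy,z,o]$ plus a term that does not depend on the labeling.

\begin{lemma}\label{compare}
Let $p\in\cK$ have gap $B>0$, and suppose that $\|\hat p-p\|_\infty\le\eta=B/(40\Lambda^2)$. For every labeling whose unrooted topology is not $ab|cd$, there is a labeling with unrooted topology $ab|cd$ whose score $\ell_{\hat p}$ is larger by at least $\tilde BB/4$.
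\end{lemma}
\begin{proof}
Write the wrong labeling as $W=[xy,z,o]$, where $y$ is the partner of $o$ in the split $ab|cd$. We compare it with two labelings that have the correct split:
\[
R=[ab,c,d],\qquad R'=[xz,y,o].
\]
Coordinates and gaps without tildes refer to $p$. Recall that $s_a=s_b\le s_c\le s_d$, and put $g=s_d-s_o\ge0$.

\medskip\noindent\textit{Comparison with $R$.} Consider the terms of $\ell_p(R)-\ell_p(W)$. The $\tilde A$ term is nonnegative, and the $\tilde B$ and $\tilde K$ terms equal $\tilde BB$ and $\tilde Kg$. The coefficient of $\tilde N$ is $0$ if $o=d$, is $2N$ if $o=c$, and is $2N+C-D$ otherwise.

If $c\in\{x,y\}$, the two remaining terms sum to $\tilde CC+\tilde DD\ge0$. Otherwise $d\in\{x,y\}$, so $o\ne d$, and they sum to $\tilde C(C+N)+\tilde D(D-N)$. By \eqref{DCN} this is at least $-\tilde NN$, while the $\tilde N$ term is at least $2\tilde NN$. In both cases
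\begin{equation}\label{first}
\ell_p(R)-\ell_p(W)\ge\tilde BB+\tilde Kg.
\end{equation}

\noindent\textit{Comparison with $R'$.} For every vector, the $\tilde K$ and $\tilde N$ terms of $R'$ and $W$ agree. Thus
\[
\ell_p(R')-\ell_p(W)=\tilde A(s_y-s_z)+\tilde BB+\tilde C(w_{xz}-w_{xy})+\tilde D(w_{yo}-w_{zo}).
\]
If $o=d$, then $R'=R$ and \eqref{first} applies. If $o\ne d$, then $g\ge K\ge N$. Also $s_y\ge s_o$, so $s_y-s_z\ge-g$. One of the pairs $xz$ and $yo$ is $ab$, and its bracket is at least $C\ge0$. The other is $cd$, and its bracket is at least $D-N\ge-g$. By \eqref{ratios}, in all cases
\begin{equation}\label{second}
\ell_p(R')-\ell_p(W)\ge\tilde B(B-2\Lambda g).
\end{equation}

\noindent\textit{Sampling error.} Replacing $p$ by $\hat p$ changes the left side of \eqref{first} by at most
\[
2\eta(2\tilde A+\tilde K+\tilde B+\tilde C+\tilde D+3\tilde N)\le10\Lambda\eta(\tilde B+\tilde K)=\frac{B(\tilde B+\tilde K)}{4\Lambda}.
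\]
It changes the left side of \eqref{second} by at most $2\eta(\tilde A+\tilde B+\tilde C+\tilde D)\le8\Lambda\eta\tilde B\le\tilde BB/5$.

If $g\ge B/(4\Lambda)$, then \eqref{first} gives $\ell_{\hat p}(R)-\ell_{\hat p}(W)\ge\frac34\tilde BB$. If $g<B/(4\Lambda)$, then \eqref{second} gives $\ell_{\hat p}(R')-\ell_{\hat p}(W)\ge\frac3{10}\tilde BB$.
\end{proof}

\subsection{Proofs of Theorem \ref{main}, Proposition \ref{triplet} and Corollary \ref{ntaxa}}
\begin{proof}[Proof of Theorem \ref{main}]
Lemma~\ref{cone} shows that $\Delta$ and $\gamma(\Pi)$ are positive. Each $\hat p_k$ has mean $p_k$ and is a sum of independent locus contributions, lying in the intervals $[0,J_l/J]$. By Hoeffding's inequality and a union bound over thirteen classes, the event
\[
\|\hat p-p\|_\infty\le\Delta/(160\Lambda^2)
\]
has probability at least $1-26\exp(-c(\hat\theta)M\Delta^2)$, where $c(\hat\theta)=2/(160\Lambda^2)^2$. This event does not involve the prior.

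Since $B(p)\ge\Delta/4$, Lemma~\ref{compare} applies on this event to every prior and both shapes. Each rooted tree with a wrong unrooted topology therefore has a competitor of the same shape, with the correct unrooted topology, whose likelihood is larger by a factor of at least $\exp(J\gamma(\Pi)\Delta/16)$. The two trees have equal prior probability, which proves (i). It follows also that each wrong tree has posterior probability at most $\exp(-J\gamma(\Pi)\Delta/16)$. There are ten wrong rooted trees, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{triplet}]
By \eqref{match}, $p_{ab|c}-p_{ac|b}=p_{ab|c}-p_{bc|a}=\Delta>0$. The same argument for the working model gives $\gamma>0$. The log-likelihood ratio of $S$ to $((a,c),b)$ is $J\gamma(\hat p_{ab|c}-\hat p_{ac|b})$. By Hoeffding's inequality, this difference of frequencies is below $\Delta/2$ with probability at most $\exp(-M\Delta^2/8)$. The same holds for $((b,c),a)$, and the three topologies have equal prior probability.
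\end{proof}

\begin{proof}[Proof of Corollary \ref{ntaxa}]
Apply Theorem~\ref{main} to each quartet and take a union bound. Under the additional condition, each true quartet has weight greater than $1/2$. The true tree then displays the unique heaviest resolution of every set of four taxa, and any other tree fails to display at least one of these resolutions.
\end{proof}

\subsection{Proof of Theorem \ref{low}}
\begin{proof}
Let $L$ be the total length of the gene tree, so that $EL^2<\infty$. Let $r>0$ be the stationary substitution rate of $Q$, averaged over $Q$. Given the gene tree and $Q$, the number of substitutions is dominated by a Poisson variable with mean $\lambda L\max_j|Q_{jj}|$. Sites with two or more substitutions therefore contribute $O(\lambda^2)$, both to the class probabilities and to the expected number of substitutions. Hence
\[
p=\lambda v+O(\lambda^2).
\]
Here the $w$ coordinates of $v$ vanish, and each other coordinate is $r$ times the expected length of the corresponding edge of the unrooted gene tree, an absent edge having length zero.

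The vector $v$ is symmetric in $a$ and $b$ and has $C=D=N=0$. Since $e_{xy}=1-2\lambda r\,ET_{xy}+O(\lambda^2)$, equation \eqref{pairs} gives
\[
A+B=2r\,E(T_{ac}-T_{ab})>0,\qquad B-A=2r\,E(T_{ad}-T_{cd})\ge0,\qquad K=2r\,E(T_{ad}-T_{ac})\ge0.
\]
For the asymmetric tree $B-A=0$, so $A>0$. For the symmetric tree we name the two cherries so that $A\ge0$. In both cases $v\in\cK$ and $B(v)>0$.

Choose $\lambda_0$ so that $\|p-\lambda v\|_\infty\le\lambda B(v)/(80\Lambda^2)$ for $\lambda<\lambda_0$. As $\hat p\to p$ in probability, Lemma~\ref{compare} applies with $\lambda v$ in place of $p$, with probability tending to one. Each wrong rooted tree then has posterior probability at most $\exp(-J\gamma(\Pi)\lambda B(v)/4)$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{hky}}
For unlinked sites, the log-likelihood per site of $S'$ converges almost surely to its \textit{limiting score} $\sum_kp_k\log q_{S'}(k)$, summed over all classes. Any topology whose limiting score is not maximal has posterior probability tending to zero. We use this fact here and in the next section.

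\begin{proof}
We construct data with $D<0$ and a prior that gives this gap dominant weight.

\medskip\noindent\textit{The data.} Order the nucleotides as \texttt{A}, \texttt{G}, \texttt{C}, \texttt{T}, and take $\pi=(0.4,0.4,0.16,0.04)$. Let $Q_{ij}=\pi_j$ for transversions and $Q_{ij}=2\pi_j$ for transitions. The nonzero eigenvalues are $-1$, $-1.2$ and $-1.8$. The first has left eigenvector $v=(0.5,0.5,-0.8,-0.2)$. As the age of the cherry $(a,b)$ grows, the joint distribution of $(i_a,i_b)$ is therefore
\[
\pi\otimes\pi+\varepsilon\,v\otimes v+o(\varepsilon),\qquad \varepsilon=0.16\,Ee^{-2T_{ab}}.
\]
First let the other two node times tend to infinity, so that $i_c$ and $i_d$ become independent draws from $\pi$. In this limit $K=N=0$ and $e_{cd}=e_{ad}$. Up to terms $o(\varepsilon)$,
\begin{gather*}
A=\varepsilon\sum_j\pi_jv_j^2=0.304\,\varepsilon,\qquad
B=\varepsilon\bigl(\|v\|^2\|\pi\|^2-\langle v,\pi\rangle^2\bigr)=0.34\,\varepsilon,\\
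e_{ab}-e_{ac}=\varepsilon\|v\|^2=1.18\,\varepsilon.
\end{gather*}
By \eqref{pairs}, $C=0.536\,\varepsilon$ and $D=-0.036\,\varepsilon$ to the same order. Fix the age of the cherry large enough that $A,C>0>D$, and call the limiting vector $p$.

\medskip\noindent\textit{The prior.} Let $q^h$ be the JC69 distribution in which $a,b,c$ are attached to one node by edges of length $h$, and $i_d$ is independent and uniform. Its gaps $A,B,C,D$ vanish. As $h\to0$, its coordinates $s_a,u_{ac},w_{ac}$ have order $h$, while $w_{ad}$ has order $h^2$. Let $q^\circ$ be the JC69 distribution on a fixed ultrametric tree $(((a,b),c),d)$. By \eqref{Dstar}, with $\rho_{cd}=\rho_{ad}>0$, we have $D(q^\circ)>0$.

For $q=(1-h^2)q^h+h^2q^\circ$, the quantities $\tilde A,\tilde B,\tilde C$ are $O(h)$, while $\tilde D$ is bounded away from zero. Fix $h$ small enough that
\[
\ell_p[ab,c,d]-\ell_p[ac,b,d]=\tilde AA+\tilde BB+\tilde CC+\tilde DD<0.
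\]
As $\hat\theta\to0$ with node times fixed in substitution units, the gene tree converges to the species tree. Thus the strictly positive vector $q$ is a limit, as $\hat\theta\to0$, of working distributions for two-point priors on the asymmetric tree. In particular $q\in\cK$ and \eqref{DCN} holds, so
\[
\ell_p[ab,c,d]-\ell_p[cd,a,b]=(2\tilde A+\tilde K)A+(\tilde C+\tilde N-\tilde D)(C-D)\ge0.
\]
Since $p$ is symmetric in $a,b$ and in $c,d$, the wrong tree $[ac,b,d]$ strictly beats all four asymmetric trees with the correct split.

For the symmetric shape, use any fixed node times in coalescent units. As $\hat\theta\to0$, its working distribution concentrates on the constant class, so its limiting score tends to $-\infty$.

For a sufficiently small $\hat\theta$ and the corresponding prior, $[ac,b,d]$ therefore strictly beats all five rootings of $ab|cd$. By continuity, this remains true when the other two node times of the true tree are large and finite.
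\end{proof}

\subsection{Proof of Theorem \ref{five}}
\begin{lemma}\label{caterpillar}
Under the working model, among trees with a given set of distinct node times, the caterpillar shape uniquely maximizes the probability of a constant site. For a caterpillar, this probability is strictly decreasing in each node time.
\end{lemma}
\begin{proof}
We use the duality between the coalescent and the Wright--Fisher diffusion, on which the species tree likelihood of \cite{stoltz} is also based.

Trace lineages backward and discard them at resampling events, as before. To each population at time $t$ attach the polynomial
\[
f(x)=E\bigl[4^{-\text{number discarded}}\,x^{\text{number remaining}}\bigr],
\]
counting only lineages traced from the leaves below that population. A population with one leaf has polynomial $g_t(x)=\frac14(1-e^{-\mu t})+e^{-\mu t}x$. When two populations merge, their polynomials multiply. Over an interval of length $s$ with no merger, $f$ becomes $P_sf=e^{s\mathcal L}f$, where
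\[
\mathcal Lx^k=\binom k2(x^{k-1}-x^k)+\mu k\Bigl(\frac{x^{k-1}}4-x^k\Bigr).
\]
Thus $\mathcal L=\frac12x(1-x)\partial_x^2+\mu(\frac14-x)\partial_x$ is the Wright--Fisher generator. For $s>0$ its transition distribution $P_s(x,dy)$ has a density on $(0,1)$, and it converges as $s\to\infty$ to a beta distribution $\nu$ \cite{griffiths}. A constant site has probability $4\int f_{\rm root}\,d\nu$.

\medskip\noindent\textit{Step 1: for a population with at least two leaves, $h=f/g_t$ is strictly increasing on $[0,1]$.}
Write $f=\sum c_kx^k$, with $c_k\ge0$, and put $r(f)=c_1/c_0$. At a merger the values of $r$ add. Between mergers $\dot c_0=\mu c_1/4$ and $\dot c_1\ge-\mu c_1$. So $\dot r\ge-\mu r-\mu r^2/4$, with equality for $g_t$. Comparison of solutions gives $r(f)\ge r(g_t)$ at all positive times. This says that $f'g_t-fg_t'\ge0$ at $x=0$. The derivative of this expression is $f''g_t$, which is positive on $(0,1]$.

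\medskip\noindent\textit{Step 2: comparison of shapes.}
Let $H_t$ be the product of $f/g_t$ over the populations present at time $t$. Before the first merger $H_t=1$. Every merger multiplies $H_t$ by $g_t$, whichever populations it joins. Between mergers, each factor $h$ is replaced by its integral $\widetilde Ph$ against the probability kernel
\[
\widetilde P(x,dy)=g_t(y)P_s(x,dy)/g_{t+s}(x).
\]
The factors are positive and nondecreasing, so Chebyshev's association inequality gives
\[
H_{t+s}=\prod\widetilde Ph\le\widetilde P\Bigl(\prod h\Bigr)=\widetilde PH_t.
\]
Equality holds if at most one population has two or more leaves, as is always the case for a caterpillar. Otherwise the inequality is strict, by Step~1. Every other shape has two such populations just after its second cherry forms.

By induction over the intervals, $H_t$ at the root is pointwise strictly larger for the caterpillar than for any other shape. Since $f_{\rm root}=g_tH_t$ at that time, the first claim follows.

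\medskip\noindent\textit{Step 3: monotonicity.}
In a caterpillar, delay one merger from $t$ to $t+s$ without passing another. At time $t+s$ this replaces $P_s(fg_t)$ by $(P_sf)(P_sg_t)$. The latter is strictly smaller, because $f$ and $g_t$ are strictly increasing. All later operations preserve the strict inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
As $\theta\to0$, the true distribution concentrates on the constant class. All working probabilities are positive, so the limiting score of $S'$ tends to $\log q_{S'}(\text{constant})$. By Lemma~\ref{caterpillar} and shape-neutrality, this is strictly larger for caterpillars than for all other topologies. There are finitely many topologies, so (i) follows.

For $n\ge6$, take a true tree whose unrooted topology has at least three cherries. An unrooted caterpillar has exactly two, so (i) implies (ii).

For $n=5$, take $S=(((a,b),(c,d)),e)$. Number the positions of a caterpillar as $((((1,2),3),4),5)$, with node times $\tau_1<\cdots<\tau_4$. A caterpillar can have the unrooted topology of $S$ only if $e$ is in position 3.

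Let $s_j$ be the working probability, averaged over the prior, that position $j$ alone differs from the rest. Then
\[
s_5-s_3=P(i_1=i_2=i_3=i_4)-P(i_1=i_2=i_4=i_5)>0.
\]
Indeed, the two subtrees are caterpillars with node times $(\tau_1,\tau_2,\tau_3)$ and $(\tau_1,\tau_3,\tau_4)$, so Lemma~\ref{caterpillar} applies.

Let $S_3$ be any caterpillar with $e$ in position 3, and $S_5$ one with $e$ in position 5. They give the same probability to the constant class. By the expansion in the proof of Theorem~\ref{low}, the limiting score of $S_5$ minus that of $S_3$ is
\[
\theta\sum_kL_k\log\frac{q_{S_5}(k)}{q_{S_3}(k)}+O(\theta^2).
\]
Here $k$ runs over bipartitions of the taxa, and $L_k$ is the expected length of the corresponding gene tree edge.

Increase the true root age, keeping the other node times fixed. The expected length of the pendant edge of $e$ tends to infinity, and its coefficient is $\log(s_5/s_3)>0$. Every other edge lies in the subtree spanned by $a,b,c,d$, whose expected length does not change. So the sum is positive, for every choice of $S_3$, once the root is old enough. For all small $\theta$, no caterpillar with the true unrooted topology then has maximal limiting score. With (i), this proves (ii).
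\end{proof}

\end{document}
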